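\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Learning to Bid against Arbitrary Populations\\ in Contextual Auctions}
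\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds for contextual first price auctions usually assume that the context only shifts the distribution of the highest competing bid. We remove this assumption. At time $t$ an adversary chooses a context $x_t$, and the highest competing bid is $g_t(x_t)$, where the function $g_t$ is drawn afresh from an \emph{arbitrary unknown distribution} on a known class. For linear functions on $\R^d$, we show that the minimax regret against the clairvoyant bidding policy is $\widetilde\Theta(d^{1/4}T^{3/4})$ whenever $3\log_2T\le d\le T$. The upper bound holds for every $d$ and uses only win/loss feedback. The lower bound holds even when every competing bid is revealed, so this extra information is worth only logarithmic factors. The upper bound follows from a theorem on all auctions in which a higher bid never lowers the value won or the payment. Against any mixture of $N$ types of competition, we obtain regret $O(T^{3/4}\log^{1/4}N\log^{3/2}T)$, with no dependence on the number of bids or contexts. The theorem allows non-linear competition, adversarial contexts, other untruthful formats, and values that are seen only after winning, all at once.
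\end{abstract}

\section{Introduction}\label{sec:intro}

An advertiser in a first price auction has to decide how far below her value to bid. The answer depends on the distribution of the highest competing bid, which changes with the context of the impression. She must learn this dependence while bidding, and often she is told only whether she won.

Badanidiyuru, Feng and Guruganesh~\cite{BFG21} studied this problem in the \emph{location model} $m_t=\ip{\alpha_0}{x_t}+z_t$. Here $m_t$ is the highest competing bid, the contexts $x_t$ are i.i.d., and the noise $z_t$ has a log-concave density. They proposed four extensions: non-linear models, adversarial contexts, other untruthful auctions, and values that the learner sees only when she wins. Much of the later work on contextual bidding and pricing weakens the conditions on $z_t$ but keeps the location model.

That model describes a market with one competitor whose bids are noisy. In an exchange, different competitors enter different auctions, and each responds to the context in her own way. The context then changes the spread of $m_t$, its number of modes, and the positions of its atoms. The simplest model of such a market is
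\begin{equation}\label{eq:linear}
m_t=\ip{\theta_t}{x_t},\qquad \theta_t\sim\mu,
\end{equation}
where the \emph{population} $\mu$ is an unknown distribution on $\R^d$. The location model is the case in which only an intercept is random. A general $\mu$ is a nonparametric object in $d$ dimensions, and partitioning the context space gives regret $T^{1-\Theta(1/d)}$. We ask for the optimal regret when nothing is assumed about the shape of $\mu$, and how it depends on the feedback.

\paragraph{Main Contributions.}
Our main result (Theorem~\ref{thm:main}) concerns any auction in which the value won and the payment are nondecreasing in the learner's bid. A \emph{type} specifies these two functions for every context. If the type of each auction is drawn from an unknown distribution on $N$ types, a learner who sees only her own outcome can guarantee regret
\[
O\big(T^{3/4}\log^{1/4}N\,\log^{3/2}T\big)
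\]
against the policy that knows the distribution. Contexts may be chosen adaptively, and no smoothness, unimodality or feature diversity is needed. The theorem covers the four extensions proposed in~\cite{BFG21} simultaneously.

For first price auctions with continuous bids and binary feedback, $N$ can be replaced by a covering number (Corollary~\ref{cor:fpa}). This gives regret $\widetilde O(d^{1/4}T^{3/4})$ in model~\eqref{eq:linear}, and $\widetilde O((kd)^{1/4}T^{3/4})$ against the maximum of $k$ linear bidders with arbitrarily correlated coefficients. Under Euclidean norm bounds we also obtain $\widetilde O(T^{5/6})$ with no dependence on $d$ (Corollary~\ref{cor:free}).

We prove a matching lower bound $\Omega(d^{1/4}T^{3/4}/\log^{3/2}T)$ for $3\log_2T\le d\le T$ (Theorem~\ref{thm:lower}). It holds with i.i.d.\ contexts, a known value, and full information. Binary and full information feedback therefore have the same minimax regret up to logarithms. Without contexts they are separated polynomially, with rates $T^{2/3}$ and $T^{1/2}$.

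Our optimal algorithm is not computationally efficient. We also give a variant whose running time is linear in $N$ and whose regret is $\widetilde O(T^{4/5}\log^{1/5}N)$ (Theorem~\ref{thm:fast}).

To explain the main idea, consider the number of rounds needed to reach average regret $\eps$. A sample of $\eps^{-2}$ types approximates $\mu$, so there are about $\eps^{-2}\log N$ bits to learn. With binary feedback, learning one bit may require trying $1/\eps$ bids $\eps^{-2}$ times each. This count gives $\eps^{-5}\log N$ rounds, and EXP4~\cite{ACFS02} run on such samples has regret exponent $4/5$. However, the two costs do not occur at the same scale. The probability of an interval of mass $w$ is determined to accuracy $\eps$ by only $w\eps^{-2}$ sampled types, and at most $1/w$ such intervals are disjoint. The product is $\eps^{-4}\log N$ rounds at every scale $w$. Our algorithm attains this at all scales together.

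\paragraph{Related Work.}
The closest result is due to Lykouris, Nietert, Okoroafor, Podimata and Zimmert~\cite{LNOPZ25}, who introduced model~\eqref{eq:linear} in online pricing. For populations supported on $K$ points they obtain regret $\widetilde O(K\sqrt{dT})$. This gives no guarantee once $K\ge\sqrt T$, and in particular none for continuous populations. Posting price $p$ to a buyer with value $y$ is the same as bidding $1-p$ with value $1$ against the competing bid $1-y$. Our upper bound thus applies to their problem, and it removes the dependence on $K$. In econometrics, \eqref{eq:linear} is known as a random coefficients model, and offline estimation of $\mu$ from binary data has been studied under smoothness conditions~\cite{GK13}.

For the location model with unknown noise and binary feedback, regret $\widetilde O(T^{2/3})$ is known with~\cite{TGMP24} and without~\cite{XW26} a Lipschitz condition. Faster rates hold under smoothness~\cite{FHLXZ26,GZMZ26} or richer feedback~\cite{BFG21,FJWZ26}. We do not improve these special cases. Xu and Wang~\cite{XW22} compete with linear policies on arbitrary data, but the optimal policy against a population is generally not linear. The non-contextual rates are in~\cite{KL03,BGMMS19,HZW20}. Bidding with unknown values is studied in~\cite{WPR16,FPS18,CCCFL24,WHZ25}.

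Several of our tools have earlier sources. Approximating a mixture by a sample is Maurey's method~\cite{Pis81}, and the better accuracy on small sets is standard~\cite{LLS01}. The exponent $3/4$ appears in dimension-free linear contextual bandits, with a polynomial factor in the number of actions~\cite{AL99,FR20}, and it corresponds to the rate of convex aggregation~\cite{Tsy03}. We use the inverse gap weighting of~\cite{AL99,FR20} at each scale. Forecasting so that no bettor can profit follows Vovk and Shafer~\cite{VS05}. Ignoring small disagreements, so that approximation error is not amplified, is an idea used in~\cite{ACK24}. Chaining under partial feedback appears in~\cite{CGGG17,GROS24}. In our argument the scales are defined by the current forecast, and the finer scales need \emph{shorter} descriptions of the population.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless indicated. We assume $T\ge3$ and that all maps are measurable. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log T$ and of the logarithm of a norm bound.

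\subsection{Repeated Contextual First Price Auctions}\label{sec:fpa}

The learner knows a class $\G$ of functions $\X\to\R$ and a class $\V$ of functions $\X\to[0,1]$. At time $t$, an adversary who has seen the past chooses $x_t\in\X$. The learner sees $x_t$ and bids $b_t\in[0,1]$. Functions $g_t\in\G$ and $\beta_t\in\V$ are then drawn from fixed unknown distributions, independently of each other and of everything so far. The highest competing bid is $m_t=g_t(x_t)$, and the learner earns $(\beta_t(x_t)-b_t)\1\{b_t\ge m_t\}$. A known value is the case $\V=\{\beta_0\}$. The expected utility of bid $b$ at time $t$ is
\[
u_t(b)=\big(\E_\beta[\beta(x_t)]-b\big)\,\PP_g\big(g(x_t)\le b\big).
\]

\paragraph{Feedback Models.}
Under \emph{binary feedback}, the learner sees whether she won and, if so, her value. Under \emph{full information feedback}, she also sees $m_t$.

\begin{definition}[Regret]\label{def:regret}
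The regret against the clairvoyant bidding policy is
\[
R(T)=\E\sum_{t=1}^T\Big(\sup_b u_t(b)-u_t(b_t)\Big).
\]
\end{definition}

\subsection{Monotone Auctions}\label{sec:monotone}

We prove the upper bound in a more general setting. Let $\B$ be a finite, totally ordered set of bids. A \emph{curve} is a map $f=(f^1,f^2):\B\to[0,1]^2$ with both coordinates nondecreasing. The first coordinate is the value won and the second is the payment.

There is a known space of types, and type $g$ has a known curve $o_g(x)$ for each context $x$. For example, a first price auction with value $v$ and competing bid $m$ has the curve $b\mapsto(v,b)\1\{b\ge m\}$. Second price, all-pay, generalized first price and generalized second price auctions also give curves once the other bids are fixed. The auction rule and the learner's value may both be part of the type. For a distribution $\mu$ on types, $o_\mu(x)=\int o_g(x)\,d\mu(g)$ is again a curve.

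After bidding $b_t\in\B$ in context $x_t$, the learner sees only her outcome $Y_t\in[0,1]^2$.

\begin{assumption}\label{ass:main}
There is an unknown distribution $\mu$ on types such that the following holds at every time $t$. The past and $x_t$ determine a map $o_t:\B\to[0,1]^2$ with $\|o_t-o_\mu(x_t)\|_\infty\le1/T$. Given the past, $x_t$, and the random choices that select $b_t$, the mean of $Y_t$ is $o_t(b_t)$.
\end{assumption}

If each auction has a fresh type drawn from $\mu$, the assumption holds with $o_t=o_\mu(x_t)$. The slack $1/T$ is used only to handle continuous bids. Regret is as in Definition~\ref{def:regret}, with $u_t=o_t^1-o_t^2$ and $b$ ranging over $\B$.

\section{Binary Feedback Model}\label{sec:binary}

We first treat monotone auctions, and then return to first price auctions, where binary feedback determines $Y_t$.

\subsection{An Optimal Algorithm for Monotone Auctions}\label{sec:alg}

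Fix an integer $J\ge2$ and let $\eps=2^{-J}$. At each time the learner chooses a curve $q$ as her forecast, and bids in a way that tests it at $J+1$ scales.

\paragraph{Testing a Forecast.}
Let $\hat u=q^1-q^2$, and let $\Delta(b)=\max\hat u-\hat u(b)$ be the predicted gap of bid $b$. For $0\le j<J$, partition $[0,1]$ into $2^j$ dyadic intervals, all half-open except the last. A \emph{level-$j$ cell} is a nonempty preimage of one of them under $(q^1+q^2)/2$. The cells are intervals of bids, and they are nested across levels. The \emph{leader} of a cell is its smallest bid among those of least gap. Let $\hat b$ be the leader of the single level-$0$ cell, so that $\Delta(\hat b)=0$.

A \emph{test} is a linear map $e$ from functions $f:\B\to\R^2$ to $\R^2$. The set $E_j(q)$ of level-$j$ tests is as follows.
\begin{itemize}
\item Level $0$ has the test $e(f)=f(b)$ for each $b\in\B$.
\item Level $j$, for $1\le j<J$, has a test $e(f)=f(b)-f(b')$ for each level-$j$ cell. Here $b$ is the leader of the cell, and $b'$ is the leader of the level-$(j-1)$ cell containing it.
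\item Level $J$ has a test $e(f)=f(b)-f(b')$ for each level-$(J-1)$ cell. Here $b$ and $b'$ are the largest and smallest bids of the cell.
\end{itemize}
For $j\ge1$ there are at most $2^j$ tests, and the two bids of a test lie in one level-$(j-1)$ cell. Monotonicity gives two properties, which also hold at level $0$.
\begin{itemize}
\item[(T1)] $\|e(q)\|_1\le2^{2-j}$ for all $e\in E_j(q)$.
\item[(T2)] For each test $e$, either $e(f)\in[0,1]^2$ for all curves $f$, or $e(f)\in[-1,0]^2$ for all curves $f$.
\end{itemize}

For $e\in E_j(q)$ with $j\ge1$ and bids $b,b'$, put $\Delta(e)=\max\{\Delta(b),\Delta(b')\}$ and
\begin{equation}\label{eq:prob}
p(e)=\frac{1}{2J\,2^j}\cdot\frac{\eps}{\eps+\Delta(e)}.
\end{equation}
These numbers sum to at most $1/2$. The procedure $\textsc{Explore}(q)$ picks at most one of these tests to \emph{perform}, choosing $e$ with probability $p(e)$. To perform $e$, it draws a uniform sign $\omega$, bids $b$ if $\omega=1$ and $b'$ otherwise, and records the residual $r_e=2\omega(Y_t-q(b_t))$. If no test is picked, it bids $\hat b$.

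In every case, the level-$0$ test at the submitted bid also counts as performed, with residual $r_e=Y_t-q(b_t)$. For a level-$0$ test, $p(e)$ denotes the probability that its bid is submitted. Assumption~\ref{ass:main} gives a third property.
\begin{itemize}
\item[(T3)] Test $e$ is performed with probability $p(e)$, and at most one test per level is performed. Given that $e$ is performed, $\|r_e\|_\infty\le2$ and $\E[r_e]=e(o_t-q)$.
\end{itemize}
In particular,
\begin{equation}\label{eq:weights}
\sum_{j=0}^J2^j\sum_{e\in E_j(q)}p(e)\le\frac2\eps .
\end{equation}

\paragraph{Algorithm.}
Let $\nu$ be a reference distribution on types, such as the uniform distribution on a finite set. Put
\[
\tau=\eps/J,\qquad n_j=\big\lceil 32\cdot2^{-j}\tau^{-2}\log T\big\rceil\quad(0\le j\le J).
\]
A \emph{level-$j$ bettor} is a tuple $Z$ of $n_j$ types. Its curve $o_Z(x)$ is the average of their curves, and it has a wealth $w_j(Z)$, initially $1$. Given $x_t$ and a forecast $q$, its stake $\lambda_Z(e)\in\R^2$ on a test $e\in E_j(q)$ has coordinates
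\begin{equation}\label{eq:stake}
\lambda_Z^i(e)=\tfrac1{20}\,\hat D^i\,\1\{|\hat D^i|\ge4\tau\},\qquad\text{where }\hat D=e\big(o_Z(x_t)-q\big).
\end{equation}
Thus a bettor stakes nothing when it nearly agrees with the forecast. By (T2), $\|\lambda_Z(e)\|_1\le1/10$. Define the total wealth and the average stake at level $j$ by
\[
\bar w_j=\int w_j\,d\nu^{n_j},\qquad \bar\lambda(e)=\frac1{\bar w_j}\int w_j(Z)\lambda_Z(e)\,d\nu^{n_j}(Z).
\]
If the true mean outcome is $f$, the bettors' weighted expected return is
\begin{equation}\label{eq:game}
\Gamma_t(q,f)=\sum_{j=0}^J2^j\sum_{e\in E_j(q)}p(e)\,\ip{\bar\lambda(e)}{e(f-q)}.
\end{equation}
Let $\Q$ be the finite set of curves whose coordinates take values in $\{0,1/T,\dots,1\}$. Algorithm~\ref{alg:main} chooses a random forecast in $\Q$ that makes this return as small as possible.

\begin{algorithm}[t]
\SetAlgoNoLine
\KwIn{Horizon $T$, depth $J$, reference distribution $\nu$}
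Set $w_j\equiv1$ for $j=0,\dots,J$.

\For{$t=1,\dots,T$}{
Observe $x_t$.

Find a distribution $\pi_t$ on $\Q$ that minimizes $\max_{f\in\Q}\E_{q\sim\pi_t}\Gamma_t(q,f)$.

Draw $q_t\sim\pi_t$ and bid according to $\textsc{Explore}(q_t)$.

For each performed test $e$, of level $j$ say, multiply every $w_j(Z)$ by $1+\ip{\lambda_Z(e)}{r_e}$.
}
\caption{Bidding against an unknown population}\label{alg:main}
\end{algorithm}

\paragraph{Regret Analysis.}
The following is our main theorem. Its full proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:main} holds and $\KL(\mu\|\nu)\le\Lambda$ for a known $\Lambda\ge1$. For a choice of $J$ depending only on $T$ and $\Lambda$, Algorithm~\ref{alg:main} has regret
\[
R(T)=O\big(\Lambda^{1/4}\,T^{3/4}\log^{3/2}T\big).
\]
In particular, with $N\ge3$ types and uniform $\nu$, the bound holds for every $\mu$ with $\Lambda=\log N$.
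\end{theorem}

\begin{proof}[Proof Sketch]
The optimal bid is linked to $\hat b$ by one test at each level. By~\eqref{eq:prob}, a test in this chain is performed rarely only if the optimal bid has a large predicted gap, and that gap offsets the forecast error. Hence the regret of a round is $O(\eps)$ plus $J^2/\eps$ times the squared errors of the performed tests (Lemma~\ref{lem:chain}). In this sum level $j$ has weight $2^j$, and errors below $7\tau$ are ignored.

A bettor sampled from $\mu^{n_j}$ turns every larger error into growth of its wealth (Lemma~\ref{lem:growth}). The choice of $\pi_t$ keeps $\sum_j2^j\log\bar w_j$ small in expectation (Lemma~\ref{lem:defend}). The total weighted error is therefore at most of order $\Lambda\sum_j2^jn_j=\widetilde O(\Lambda/\eps^2)$, which gives $R(T)=\widetilde O(\eps T+\Lambda/\eps^3)$.
\end{proof}

\noindent\textbf{Remark.} The threshold in~\eqref{eq:stake} is needed in this argument. Without it, the sampling error $\tau^2$ would be charged in every round with weight up to $1/\eps$, and the bound would no longer have exponent $3/4$.

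\subsection{First Price Auctions with Continuous Bids}

We now return to Section~\ref{sec:fpa}. A small random perturbation of each bid lets us replace an infinite class by a finite cover; a similar device is used in~\cite{LNOPZ25}. Both corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:fpa}
Suppose $\G$ and $\V$ have covers of radius $T^{-3}$ in the supremum norm, each of size at most $N$, where $N\ge3$. There is an algorithm with binary feedback and regret $O(T^{3/4}\log^{1/4}N\log^{3/2}T)$ for all distributions on $\G$ and $\V$ and all adaptively chosen contexts.
\end{corollary}

Suppose $\theta$ lies in a ball of radius $W\ge1$ for some norm on $\R^d$, and contexts lie in the dual unit ball. Then the linear functions have a cover of size $(3WT^3)^d$, and the regret in model~\eqref{eq:linear} is $\widetilde O(d^{1/4}T^{3/4})$ for known or linear values. An unbounded intercept is allowed, since clipping it to $[-W-1,W+2]$ changes no outcome. Maxima of $k$ linear functions have a cover of size $(3WT^3)^{kd}$. More generally, $d$ may be replaced by the number of parameters of any model whose parameter range and Lipschitz constant in the parameters are polynomial in $T$.

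The dimension can also be removed, under norm bounds implied by those placed on $\alpha_0$ and $x_t$ in~\cite{BFG21}.

\begin{corollary}\label{cor:free}
In model~\eqref{eq:linear}, suppose the value is known, $\|x_t\|_2\le1$, and $\|\theta_t\|_2\le W$ with $W\ge1$. There is an algorithm with binary feedback and regret $\widetilde O(W^{1/3}T^{5/6})$, uniformly in $d$ and $\mu$.
\end{corollary}

\subsection{Extension to a Faster Algorithm}

With $N$ types, Algorithm~\ref{alg:main} keeps $N^{n_j}$ bettors at level $j$. The same tests can be combined with exponentiated gradient~\cite{KW97}, which keeps one weight per type.

\paragraph{Modified Algorithm.}
Let $\mu_1$ be uniform. At time $t$, run $\textsc{Explore}(q_t)$ with $q_t=o_{\mu_t}(x_t)$. Then set
\[
\mu_{t+1}(g)\propto\mu_t(g)\exp\big(\eta\,\xi_t(g)\big),\qquad
\xi_t(g)=\sum_{e\text{ performed}}2^{\mathrm{level}(e)}\ip{r_e}{e(o_g(x_t))}.
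\]
A round takes $O((N+J)|\B|)$ arithmetic operations and curve evaluations.

\begin{theorem}\label{thm:fast}
Suppose Assumption~\ref{ass:main} holds with $N\ge3$ types. For suitable $J$ and $\eta$, the modified algorithm has regret $O(T^{4/5}\log^{1/5}N\log^{4/5}T)$.
\end{theorem}

The proof is in Appendix~\ref{app:fast}. For comparison, the reduction of~\cite{FR20} on a uniform grid of bids, with exponentiated gradient as its regression oracle, gives exponent $5/6$ in first price auctions.

\section{Lower Bound}\label{sec:lower}

The next theorem shows that Theorem~\ref{thm:main} and Corollary~\ref{cor:fpa} are optimal up to logarithmic factors, even in the most informative feedback model.

\begin{theorem}\label{thm:lower}
Let $T\ge32$ and $3\log_2T\le d\le T$. Consider model~\eqref{eq:linear} with $\theta_t\in\{0,1\}^d$. There are a constant value $v\in[0,1]$ and a distribution of contexts with $\|x\|_1=1$, both known to the learner, such that the following holds with i.i.d.\ contexts. For every algorithm with full information feedback, some population $\mu$ forces
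\[
R(T)\ge\frac{d^{1/4}\,T^{3/4}}{80\,(\log_2T+2)^{3/2}}-2 .
\]
\end{theorem}

This class has $N=2^d$ types, so the upper and lower bounds differ by a factor of order $\log^3T$. The proof, in Appendix~\ref{app:lower}, hides about $\sqrt{dT}/\log T$ independent signs in the Fourier coefficients of $\mu$. Each sign affects the competing bid in exactly one context, and no bid is nearly optimal there for both signs.

\section{Future Work}\label{sec:future}

The main remaining question is computational. We do not know whether the exponent $3/4$ can be reached in time polynomial in $N$, $|\B|$ and $T$. Nor do we know whether regret $\mathrm{poly}(d)\,T^{1-c}$ is possible in model~\eqref{eq:linear} in time polynomial in $d$ and $T$. Our lower bound does not cover constant $d$, and we have not shown that Corollary~\ref{cor:free} is tight. It would also be useful to treat budgets, and auctions in which the learner submits several bids at once.

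\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Useful Technical Lemmas}

We use two standard facts; see~\cite{BLM13}.

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $\bar X$ be the average of $n$ i.i.d.\ random variables in $[0,1]$ with mean $m$. For $L>0$, with probability at least $1-2\exp(-L)$, we have $|\bar X-m|\le\sqrt{2mL/n}+L/n$.
\end{lemma}

\begin{lemma}[Donsker--Varadhan inequality]\label{lem:dv}
For probability measures $P,P'$ and a positive function $w$ with $\log w$ bounded, $\log\int w\,dP'\ge\int\log w\,dP-\KL(P\|P')$.
\end{lemma}

\section{Omitted Proofs from Section~\ref{sec:binary}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\kappa\ge0$ and $y\in\R^2$, let $S_\kappa(y)=\sum_{i=1}^2(|y^i|-\kappa)_+^2$. The error of a forecast $q$ against a curve $o$ is
\[
\Err_\kappa(q,o)=\sum_{j=0}^J2^j\sum_{e\in E_j(q)}p(e)\,S_\kappa\big(e(o-q)\big).
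\]
The first lemma bounds the regret of one round by this error.

\begin{lemma}\label{lem:chain}
Let $q$ and $o$ be curves, let $u=o^1-o^2$, and let $b$ be the bid of $\textsc{Explore}(q)$. For every $\kappa\ge0$,
\[
\max u-\E\,u(b)\le13\eps+(2J+6)\kappa+\frac{J^2}{\eps}\Err_\kappa(q,o).
\]
\end{lemma}

\begin{proof}
Let $D=o-q$ and let $b^*$ maximize $u$. We have $|u-\hat u|\le\|D\|_1$ pointwise. By~\eqref{eq:prob}, $\E\Delta(b)\le\eps/2$. Hence
\begin{equation}\label{eq:start}
u(b^*)-\E\,u(b)\le-\Delta(b^*)+\frac\eps2+\|D(b^*)\|_1+\E\|D(b)\|_1 .
\end{equation}

Let $C_j$ be the level-$j$ cell containing $b^*$ and let $\ell_j$ be its leader, so that $\ell_0=\hat b$. For $1\le j<J$, let $e_j$ be the test of $C_j$, which has bids $\ell_j,\ell_{j-1}$. Let $e_J$ be the level-$J$ test of $C_{J-1}$. A leader has the least gap in its cell, and $\hat u$ varies by at most $4\eps$ on $C_{J-1}$ by (T1). Thus
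\begin{equation}\label{eq:gaps}
\Delta(e_j)\le\Delta(b^*)+4\eps\qquad(1\le j\le J).
\end{equation}
The increments of $o^i$ and $q^i$ from $\ell_{J-1}$ to $b^*$ have the same sign. In absolute value they are at most the increments across the whole cell. Therefore
\[
|D^i(b^*)-D^i(\ell_{J-1})|\le\max\{e_J(o)^i,e_J(q)^i\}\le e_J(q)^i+|e_J(D)^i| .
\]
Sum over $i$, use (T1), and telescope from $\ell_{J-1}$ to $\ell_0$:
\begin{equation}\label{eq:telescope}
\|D(b^*)\|_1\le4\eps+\|D(\hat b)\|_1+\sum_{j=1}^J\|e_j(D)\|_1 .
\end{equation}

For $y\in\R^2$ and $a>0$,
\begin{equation}\label{eq:amgm}
\|y\|_1\le2\kappa+\sqrt{2S_\kappa(y)}\le2\kappa+a+\frac{S_\kappa(y)}{2a}.
\end{equation}
Apply this to $e_j(D)$ with $a=(\eps+\Delta(e_j))/J$, for which $1/(2a)=J^22^jp(e_j)/\eps$. By~\eqref{eq:gaps},
\[
\sum_{j=1}^J\|e_j(D)\|_1\le2J\kappa+5\eps+\Delta(b^*)+\frac{J^2}\eps\sum_{j=1}^J2^jp(e_j)S_\kappa(e_j(D)).
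\]
The bid $\hat b$ has probability at least $1/2$. Using~\eqref{eq:amgm} with $a=\eps$,
\[
\|D(\hat b)\|_1+\E\|D(b)\|_1\le3\,\E\|D(b)\|_1\le6\kappa+3\eps+\frac3{2\eps}\sum_{e\in E_0(q)}p(e)S_\kappa(e(D)).
\]
Substitute these two bounds and~\eqref{eq:telescope} into~\eqref{eq:start}. The terms $\Delta(b^*)$ cancel, and $3/2\le J^2$.
\end{proof}

Next we show that the bettors gain little in total. Let $\Phi=\sum_j2^j\log\bar w_j$, evaluated after round $T$. Since $|\ip{\lambda_Z(e)}{r_e}|\le1/5$, all wealths are positive and have bounded logarithms.

\begin{lemma}\label{lem:defend}
$\E\,\Phi\le3/\eps$.
\end{lemma}

\begin{proof}
Fix the past and $x_t$. The map $f\mapsto\Gamma_t(q,f)$ is affine and vanishes at $f=q$. By~\eqref{eq:weights} and $\|\bar\lambda(e)\|_1\le1/10$, it is $(1/\eps)$-Lipschitz in the supremum norm.

Take any distribution over $f\in\Q$. Its mean $\bar f$ is a curve. Rounding $\bar f$ down to multiples of $1/T$ gives $q\in\Q$ with $\Gamma_t(q,\bar f)\le1/(\eps T)$. By the minimax theorem for finite games, $\E_{q\sim\pi_t}\Gamma_t(q,f)\le1/(\eps T)$ for every $f\in\Q$. The map $o_t$ is within $2/T$ of a member of $\Q$, so
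\[
\E_{q\sim\pi_t}\Gamma_t(q,o_t)\le\frac3{\eps T}.
\]
When a level-$j$ test $e$ is performed, $\log\bar w_j$ increases by $\log(1+\ip{\bar\lambda(e)}{r_e})\le\ip{\bar\lambda(e)}{r_e}$. By (T3), the expected increase of $\sum_j2^j\log\bar w_j$ given $q_t$ is at most $\Gamma_t(q_t,o_t)$. This sum starts at zero, and adding over $t$ proves the lemma.
\end{proof}

In contrast, a bettor sampled from the true population gains whenever the forecast is wrong.

\begin{lemma}\label{lem:growth}
Fix the past, $x_t$, $q_t=q$, and $e\in E_j(q)$. Let $Z\sim\mu^{n_j}$ be independent of the interaction. Given that $e$ is performed,
\[
\E\log\big(1+\ip{\lambda_Z(e)}{r_e}\big)\ge\frac1{300}S_{7\tau}\big(e(o_\mu(x_t)-q)\big)-\frac5T .
\]
\end{lemma}

\begin{proof}
Write $D=e(o_\mu(x_t)-q)$, $\hat D=e(o_Z(x_t)-q)$, $\lambda=\lambda_Z(e)$ and $L=\log T$. By (T2), up to a fixed sign, $e(o_Z(x_t))^i$ is an average of $n_j$ i.i.d.\ variables in $[0,1]$. By (T1), their mean is at most $2^{2-j}+|D^i|$. Lemma~\ref{lem:bernstein} shows that, with probability at least $1-4/T$, both coordinates satisfy
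\begin{align}
|\hat D^i-D^i|&\le\sqrt{\frac{2^{3-j}L}{n_j}}+\sqrt{\frac{2|D^i|L}{n_j}}+\frac L{n_j}\notag\\
&\le\frac\tau2+\frac{|D^i|}4+\frac{3L}{n_j}\ \le\ \tau+\frac{|D^i|}4.\label{eq:relative}
\end{align}
The last step uses $L/n_j\le2^j\tau^2/32\le\tau/32$.

Suppose~\eqref{eq:relative} holds. We claim that
\begin{equation}\label{eq:coordinate}
\lambda^iD^i-8(\lambda^i)^2\ge\tfrac1{300}(|D^i|-7\tau)_+^2 .
\end{equation}
If $|\hat D^i|<4\tau$, then $\lambda^i=0$ and $|D^i|\le20\tau/3$, so both sides vanish. Otherwise $|\hat D^i-D^i|\le(|\hat D^i|+|D^i|)/4$, which forces $3/5\le D^i/\hat D^i\le5/3$. The left side of~\eqref{eq:coordinate} is then at least
\[
\Big(\frac3{100}-\frac2{100}\Big)(\hat D^i)^2\ge\frac9{2500}(D^i)^2\ge\frac{(D^i)^2}{300},
\]
and the claim follows.

We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By (T3), $\ip\lambda{r_e}^2\le8\|\lambda\|_2^2$ and $\|\E r_e-D\|_\infty\le2/T$. So for every $Z$ satisfying~\eqref{eq:relative}, the expected logarithm is at least $S_{7\tau}(D)/300-1/T$. For any other $Z$, it is at least $\log(4/5)\ge S_{7\tau}(D)/300-1$, because $S_{7\tau}(D)\le2$. Averaging over $Z$ completes the proof.
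\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On every realization of the interaction, Lemma~\ref{lem:dv} gives
\[
\log\bar w_j\ge\int\log w_j\,d\mu^{n_j}-n_j\Lambda .
\]
Expand $\log w_j$ as a sum over rounds, take expectations, and apply Lemma~\ref{lem:growth} to each test. With $\Err_t=\Err_{7\tau}(q_t,o_\mu(x_t))$ and~\eqref{eq:weights}, we obtain
\[
\E\,\Phi\ge\frac1{300}\,\E\sum_{t=1}^T\Err_t-\frac{10}\eps-\Lambda\sum_{j=0}^J2^jn_j .
\]
Also $\sum_j2^jn_j\le32(J+1)J^2\eps^{-2}\log T+2/\eps$. Lemma~\ref{lem:defend} therefore yields
\[
\E\sum_{t=1}^T\Err_t=O\big(\Lambda J^3\eps^{-2}\log T\big).
\]
Replacing $o_t$ by $o_\mu(x_t)$ changes the total regret by at most $4$. Apply Lemma~\ref{lem:chain} in each round with $\kappa=7\tau$, noting that $(2J+6)\kappa\le35\eps$:
\[
R(T)\le4+48\eps T+O\big(\Lambda J^5\eps^{-3}\log T\big).
\]
Let $\eps_0=(\Lambda\log^6T/T)^{1/4}$. If $\eps_0>1/4$, the theorem follows from $R(T)\le2T$. Otherwise choose $J$ with $\eps_0/2<2^{-J}\le\eps_0$. Then $J\ge2$ and $J=O(\log T)$, so $R(T)=O(\eps_0T)$.
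\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:fpa} and~\ref{cor:free}}\label{app:cor}

In both proofs Algorithm~\ref{alg:main} selects a nominal bid, and we regard its random perturbation as part of the environment. Let $\bar v=\E_\beta[\beta(x_t)]$. Since $u_t(0)\ge0$, the benchmark may be restricted to bids $b\le\bar v$. For such bids,
\begin{equation}\label{eq:onesided}
u_t(b')\ge u_t(b)-(b'-b)\qquad\text{whenever }b'\ge b.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:fpa}]
Let $\B=\{0,\dots,T-1\}$. For the nominal bid $a$, submit $b=(a+U)/T$ with $U$ uniform on $[0,1]$, and let $Y_t$ be the value won and the payment. The types are the pairs $(g,\beta)$ from the two covers, with $\beta$ clipped to $[0,1]$. Their curves are
\[
a\mapsto\E_U\big[(\beta(x),b)\,\1\{b\ge g(x)\}\big].
\]
Changing $g$ and $\beta$ by at most $T^{-3}$ changes this curve by at most $T^{-2}+T^{-3}\le1/T$. So Assumption~\ref{ass:main} holds, with $\mu$ the image of the true distribution under rounding to the covers. Theorem~\ref{thm:main} applies with $\Lambda=2\log N$.

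It remains to compare the benchmarks. For $b\le\min\{\bar v,1-1/T\}$, the nominal bid $\lceil bT\rceil$ earns at least $u_t(b)-2/T$ by~\eqref{eq:onesided}. For $b>1-1/T$, we have $u_t(b)\le1/T$, while the nominal bid $0$ earns at least $-1/T$. The restriction to $\B$ thus costs at most $2$ in total.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Add a coordinate in which $\theta_t$ is zero, so that we may assume $\|x_t\|_2=1$. Put $h=W^{1/3}T^{-1/6}$ and $h'=h\sqrt{2\log(2T)}$. We may assume $h'\le1/8$, since otherwise the bound is trivial.

Let $\B$ consist of the multiples of $1/T$ in $[h',1-h']$. For the nominal bid $b$, submit $b+h\zeta$ clipped to $[0,1]$, where $\zeta$ is standard normal. Record $Y_t=(\beta_0(x_t),b)\1\{\text{win}\}$. The event $|h\zeta|>h'$, which contains the event of clipping, has probability at most $1/T$.

Take as types all $\theta\in\R^{d+1}$, with curves $b\mapsto(\beta_0(x),b)\1\{b\ge\ip\theta x\}$. Let $\nu=\mathcal N(0,h^2I)$. Then Assumption~\ref{ass:main} holds for the convolution $\mu*\nu$. By convexity of relative entropy, $\KL(\mu*\nu\|\nu)\le W^2/(2h^2)$. Theorem~\ref{thm:main} with $\Lambda=W^2/h^2$ bounds the regret in recorded utility by $\widetilde O(T^{3/4}\sqrt{W/h})$.

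Recorded and true utility differ by at most $h$ in expectation. Now fix a benchmark bid $b^*\le\bar v$. If $b^*\le1-2h'-1/T$, some nominal bid lies in $[b^*+h',b^*+h'+1/T]$. Its submitted bid is at least $b^*$ with probability at least $1-1/T$, so its recorded utility is at least $u_t(b^*)-h'-2/T$. Otherwise $u_t(b^*)\le2h'+1/T$, and the lowest nominal bid has recorded utility at least $-h'-1/T$. Hence $R(T)=\widetilde O(hT+T^{3/4}\sqrt{W/h})=\widetilde O(W^{1/3}T^{5/6})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

At most two tests are performed in a round, so $|\xi_t(g)|\le8/\eps$. Let $\eta\le\eps/8$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:eg}
\KL(\mu\|\mu_t)-\KL(\mu\|\mu_{t+1})\ge\eta\ip{\mu-\mu_t}{\xi_t}-\eta^2\ip{\mu_t}{\xi_t^2}.
\end{equation}
For $e\in E_j(q_t)$, properties (T2) and (T1) give
\[
\sum_g\mu_t(g)\|e(o_g(x_t))\|_2^2\le\sum_g\mu_t(g)\|e(o_g(x_t))\|_1=\|e(q_t)\|_1\le2^{2-j}.
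\]
As $\|r_e\|_2^2\le8$, the Cauchy--Schwarz inequality yields
\[
\ip{\mu_t}{\xi_t^2}\le64\sum_{e\text{ performed}}2^{\mathrm{level}(e)}\le\frac{128}\eps .
\]
By (T3), (T2) and~\eqref{eq:weights}, the conditional mean of $\ip{\mu-\mu_t}{\xi_t}$ is
\[
\sum_{j=0}^J2^j\sum_{e\in E_j(q_t)}p(e)\ip{e(o_t-q_t)}{e(o_\mu(x_t)-q_t)}\ge\Err_0(q_t,o_\mu(x_t))-\frac8{\eps T}.
\]
Summing~\eqref{eq:eg} over $t$ gives
\[
\E\sum_{t=1}^T\Err_0(q_t,o_\mu(x_t))\le\frac{\log N}\eta+\frac{128\eta T}\eps+\frac8\eps .
\]
Let $\eps_0=(\log N\log^4T/T)^{1/5}$. As before, we may assume $\eps_0\le1/4$ and choose $\eps\in(\eps_0/2,\eps_0]$. Then $\eps\ge\eps_0^5\ge(\log N)/T$, so $\eta=\frac18\sqrt{\eps(\log N)/T}$ is at most $\eps/8$. With this choice the last display is $O(\sqrt{T(\log N)/\eps})$. Lemma~\ref{lem:chain} with $\kappa=0$ now gives
\[
R(T)\le4+13\eps T+O\big(J^2\eps^{-3/2}\sqrt{T\log N}\big)=O(\eps_0T).\tag*{$\square$}
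\]

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

Let $s=2k+1$ be the least odd integer with $s\ge\log_2T$. Then $5\le s\le\log_2T+2$ and $2s\le d$. Put
\[
B=\Big\lfloor\frac d{2s}\Big\rfloor,\qquad M=\Big\lfloor\sqrt{\frac T{Bs}}\Big\rfloor,\qquad\gamma=\sqrt{\frac{BM}{6T}} .
\]
Both $B$ and $M$ lie between $1$ and $T\le2^s$. Using $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we get
\begin{equation}\label{eq:params}
\gamma^2M\le\frac1{6s},\qquad\gamma^4\ge\frac B{144sT}\ge\frac d{576s^2T}.
\end{equation}

Split $2sB$ of the coordinates into $B$ blocks of size $2s$, and set the others to zero. Fix a family $\mathcal A$ of $M$ distinct $s$-element subsets of $[2s]$; this is possible since $\binom{2s}s\ge2^s$. For $i\in[B]$ and $A\in\mathcal A$, the context $x_{i,A}$ equals $1/s$ on the coordinates $A$ of block $i$ and is zero elsewhere. Contexts are drawn uniformly from these $BM$ vectors.

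For a sign vector $\sigma\in\{\pm1\}^{[B]\times\mathcal A}$, define \emph{environment $\sigma$} by the following law of the competing bid:
\begin{equation}\label{eq:law}
\PP\big(m=l/s\mid x_{i,A}\big)=2^{-s}\binom sl\big(1+\gamma\sigma_{i,A}(-1)^l\big),\qquad l=0,\dots,s.
\end{equation}
We first show that almost all of these environments come from populations.

\begin{lemma}\label{lem:valid}
For all but a $1/T$ fraction of the sign vectors $\sigma$, there is a distribution $\mu$ on $\{0,1\}^d$ under which $\ip\theta{x_{i,A}}$ has the law~\eqref{eq:law} for all $i$ and $A$.
\end{lemma}

\begin{proof}
For $z\in\{0,1\}^{2s}$, let $\chi_A(z)=(-1)^{\sum_{a\in A}z_a}$ and
\[
f_i(z)=1+\gamma\sum_{A\in\mathcal A}\sigma_{i,A}\chi_A(z).
\]
For uniform $\sigma$, Hoeffding's inequality and~\eqref{eq:params} give $\PP(f_i(z)<0)\le\exp(-1/(2\gamma^2M))\le\exp(-3s)$. By a union bound, all the $f_i$ are nonnegative except with probability $B4^s\exp(-3s)\le2^{-s}\le1/T$.

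In that case each $f_i$ is a probability density with respect to the uniform measure. Let the blocks of $\theta$ be independent with these densities. Every $A'\ne A$ in $\mathcal A$ contains a coordinate outside $A$, so averaging over the coordinates outside $A$ removes $\chi_{A'}$. The coordinates $A$ of block $i$ therefore have density $1+\gamma\sigma_{i,A}\chi_A$, which gives~\eqref{eq:law}.
\end{proof}

Let $p=2^{-s}\binom sk=4^{-(k+1)}\binom{2k+2}{k+1}\ge1/(2\sqrt{k+1})$. The learner's value is
\[
v=\frac1s\Big(k+1+\frac1{2p}\Big).
\]
It is at most $1$ because $\sqrt{k+1}\le k$ for $k\ge2$. Let $\rho_+(b)$ and $\rho_-(b)$ be the regret of bid $b$ in a context whose sign is $+1$ or $-1$, respectively.

\begin{lemma}\label{lem:separate}
For every $b\in[0,1]$, we have $\rho_+(b)+\rho_-(b)\ge\gamma/(4s)$.
\end{lemma}

\begin{proof}
Let $u_+$ and $u_-$ be the two utility functions, and let $u_0=(u_++u_-)/2$. Then $u_0(l/s)=(v-l/s)F_l$, where $F_l=2^{-s}\sum_{a\le l}\binom sa$. Since $F_k=1/2$ and $F_{k+1}=1/2+p$, the choice of $v$ gives $u_0(k/s)=u_0((k+1)/s)$.

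Partial sums of a log-concave sequence are log-concave, so $(v-l/s)F_l$ is log-concave on the range where it is positive. Two equal adjacent terms of such a sequence are maximal. A bid above $v$ has nonpositive utility, and rounding any other bid down to a multiple of $1/s$ does not lower its utility. Hence $k/s$ and $(k+1)/s$ both maximize $u_0$ on $[0,1]$.

The identity $\sum_{a\le l}(-1)^a\binom sa=(-1)^l\binom{s-1}l$ gives
\[
u_\pm(l/s)-u_0(l/s)=\pm(-1)^l\,\gamma\,(v-l/s)\,2^{-s}\binom{s-1}l .
\]
At $l=k$, this has absolute value at least $\gamma\cdot\frac1{2ps}\cdot\frac p2=\gamma/(4s)$. At $l=k+1$ it has the opposite sign. So one of $u_+,u_-$ exceeds $\max u_0$ by at least $\gamma/(4s)$ at $k/s$, and the other is at least $\max u_0$ at $(k+1)/s$. Finally, $\rho_+(b)+\rho_-(b)=\max u_++\max u_--2u_0(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\sigma$ uniformly. Fix a time $t$, and condition on $x_t=x_{i,A}$ and on all signs except $\sigma_{i,A}$. Let $P_+$ and $P_-$ be the laws of $b_t$ for the two values of that sign.

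The bid is a randomized function of the earlier contexts and competing bids. The sign matters only in earlier rounds with context $x_{i,A}$, and their expected number is at most $T/(BM)$. By~\eqref{eq:law}, each contributes relative entropy $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$, where we used $\gamma\le1/2$. Thus
\[
\KL(P_+\|P_-)\le\frac{3\gamma^2T}{BM}=\frac12 .
\]
By Pinsker's inequality, the measure $\min\{P_+,P_-\}$ has mass at least $1/2$. Since $\rho_\pm\ge0$, Lemma~\ref{lem:separate} shows that the expected regret of round $t$ is at least
\[
\frac12\int(\rho_++\rho_-)\,d\min\{P_+,P_-\}\ge\frac\gamma{16s}.
\]

The total regret, averaged over $\sigma$, is therefore at least $\gamma T/(16s)$. Regret never exceeds $2T$, so the exceptional sign vectors of Lemma~\ref{lem:valid} contribute at most $2$ to this average. Some $\sigma$ that comes from a population consequently has
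\[
R(T)\ge\frac{\gamma T}{16s}-2\ge\frac{d^{1/4}T^{3/4}}{80\,s^{3/2}}-2,
\]
where the last step uses~\eqref{eq:params}. The theorem follows from $s\le\log_2T+2$.
\end{proof}

\end{document}
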